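# A gap in the viscosity parameters of an inertial method for a pair of variational inequality problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The inertial viscosity method of Ram, Kumar and Singh mixes two mappings with weights $\varrho_j$ that are tied to the viscosity parameters $\varsigma_j$ by $|\varrho_{j+1}-\varrho_j|=o(\varsigma_j)$. We study it when $\sum\varsigma_j<\infty$. We assume that the mappings are nonexpansive, that one is averaged, and that both are odd about a common fixed point. This covers consistent pairs of affine inverse strongly monotone variational inequalities on an affine set. For summable, regularly varying $\varsigma_j$, the method converges strongly for all such pairs and all admissible weights and inertial parameters if and only if $\sum j^{-4}\varsigma_j^{-2}=\infty$. For $\varsigma_j=(j+1)^{-p}$, strong convergence thus holds for $0<p\le1$, as was known, can fail for $1<p<3/2$, and holds again for $p\ge3/2$. The counterexamples use monotone weights and two linear firmly nonexpansive operators on an infinite-dimensional Hilbert space. They also give quasi-periodic products of two such operators that do not converge strongly.

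**KEYWORDS** Variational inequality; common fixed point; odd mapping; viscosity method; strong convergence; infinite products

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 47H09; 47H10; 47J25; 49J40

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $E$ is a nonempty closed affine subset of $\mathcal H$. The variational inequality problem (VIP) for $A:E\to\mathcal H$ asks for a point of

$$\Omega_A=\{\mu^*\in E:\langle A\mu^*,\mu-\mu^*\rangle\ge0\ \text{ for all }\mu\in E\}.$$

A common solution of two VIPs is usually sought as a point of $\Gamma=Fix(S)\cap Fix(R)$ for two nonexpansive mappings $S,R:E\to E$.

In 2000, Moudafi [12] obtained strong convergence to a fixed point by mixing in a contraction $\Theta$ with small weights $\varsigma_j$; see also Xu [17]. In 2010, Qin et al. [14] applied an anchored iteration to the mappings

$$T_j=\varrho_jS+(1-\varrho_j)R, \tag{1}$$

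with weights of bounded variation. In 2025, Ram et al. [15] proposed the scheme

$$\begin{cases}\nu_j=\mu_j+\theta_j(\mu_j-\mu_{j-1}),\\ \omega_j=\varsigma_j\Theta(\nu_j)+(1-\varsigma_j)\nu_j,\\ \mu_{j+1}=\varrho_jS(\nu_j)+(1-\varrho_j)R(\omega_j),\end{cases} \tag{2}$$

and proved its strong convergence under the following conditions:

- (C1) $\varsigma_j\in(0,1)$, $\varsigma_j\to0$, $\sum\varsigma_j=\infty$ and $\varsigma_j/\varsigma_{j+1}\to1$;
- (C2) $0<a\le\varrho_j\le b<1$ and $|\varrho_{j+1}-\varrho_j|/\varsigma_j\to0$;
- (C3) $0\le\theta_j\le\theta<1$ and $\theta_j\|\mu_j-\mu_{j-1}\|/\varsigma_j\to0$.

Some such device is needed in general, because the iterates of an averaged mapping may converge only weakly [9]; see [6] for recent examples. For symmetric problems the situation is different. In 1978, Baillon et al. [1] proved that the iterates of an *odd* averaged mapping converge strongly without any viscosity. For a linear nonexpansive $N$, Bauschke and Gao [5] and Bartz et al. [3] extended this to the iteration $x_{j+1}=(1-\lambda_j)x_j+\lambda_jNx_j$ with variable $\lambda_j$. In these results all steps commute.

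Every test problem in [15] is affine or odd. For such problems one might expect that $\sum\varsigma_j=\infty$ serves only to select the limit. However, the mappings (1) need not commute, and by (C2) the sequence $\varsigma_j$ also limits how fast they change. This leads to the following question.

**Question 1.1:** Suppose that $S$ and $R$ are averaged and odd, or even linear, and that (C2) and (C3) hold. For which summable sequences $\{\varsigma_j\}$ must (2) converge strongly?

We answer it for all regularly varying sequences: the condition is $\sum j^{-4}\varsigma_j^{-2}=\infty$. The answer rests on two results. The first extends the theorem of [1] to weights that satisfy an explicit variation condition. The second constructs linear counterexamples when the weights settle monotonically but too slowly. Linear iterations that fail to converge strongly are known from the products of projections of Paszkiewicz [13] and Kopecká and Müller [10]. Those need at least three projections and, by Sakai's theorem [16], an order that is not quasi-periodic. Our examples use two operators, and both act at every step.

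Section 2 collects definitions and lemmas. Section 3 contains the main theorems and their application to VIPs. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

A mapping $T:E\to E$ is called:

(i) *averaged* if, for some $c>0$ and all $x,y\in E$,
$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(x-Tx)-(y-Ty)\|^2;$$

(ii) *firmly nonexpansive* if this holds with $c=1$;

(iii) *odd about* $\mu^*\in E$ if $T(2\mu^*-x)=2\mu^*-Tx$ for all $x\in E$.

Condition (i) says that $T=(1-t)I+tN$ with $N$ nonexpansive and $t=1/(1+c)$. Hence the adjoint of a linear averaged operator is averaged with the same $c$. An operator $A$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ISM) if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$.

We call $(S,R)$ an *odd pair* if both mappings are nonexpansive, at least one is averaged, and both are odd about the same point $\mu^*$. Then $\mu^*\in\Gamma$. Note that an affine mapping is odd about each of its fixed points.

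An *orbit* of $\{T_j\}$ is a sequence $\{x_j\}_{j\ge m}$ with $x_{j+1}=T_jx_j$, where $m$ and $x_m$ are arbitrary. For weights $\varrho_j$, put

$$\sigma_j=|\varrho_{j+1}-\varrho_j|,\qquad \Lambda_n=\sum_{j=1}^\infty\min\{j,n\}\,\sigma_j .$$

Our variation condition, with the convention $1/0=\infty$, is

$$\sum_j\sigma_j<\infty\qquad\text{and}\qquad\sum_n\Lambda_n^{-2}=\infty. \tag{V}$$

A positive sequence is *regularly varying* with index $-p$ if it has the form $c_jj^{-p}\exp(\sum_{i\le j}\epsilon_i/i)$ with $c_j\to c>0$ and $\epsilon_i\to0$. This agrees with the usual definition [7]. Below, $C$ denotes constants that may change from line to line.

**Lemma 2.1 ([15, Theorem 3.1]):** *Let $S,R:E\to E$ be nonexpansive with $\Gamma\ne\emptyset$, and let $\Theta:E\to E$ be a contraction. Under (C1)–(C3), the sequence (2) converges strongly to a point of $\Gamma$.*

**Lemma 2.2 ([3, Theorem 2.3]):** *If $N$ is linear and nonexpansive, $\lambda_j\in[0,1]$ and $\sum\lambda_j(1-\lambda_j)=\infty$, then every orbit of $\{(1-\lambda_j)I+\lambda_jN\}$ converges strongly.*

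**Lemma 2.3:** *Let $S,R$ be nonexpansive, one of them averaged, and let $\mu^*\in\Gamma$ and $0<a\le\varrho_j\le b<1$. Along every orbit of (1), $\|x_j-\mu^*\|$ is nonincreasing and*
$$\sum_j\big(\|x_j-Sx_j\|^2+\|x_j-Rx_j\|^2\big)<\infty.$$

**Proof:** By symmetry, assume that $S$ is averaged. The identity for the squared norm of a convex combination gives
$$\|x_{j+1}-\mu^*\|^2\le\|x_j-\mu^*\|^2-ac\|x_j-Sx_j\|^2-a(1-b)\|Sx_j-Rx_j\|^2.$$
Sum over $j$. ■

**Lemma 2.4:** *Assume (V), and let $h_j\ge0$ with $\sum h_j^2<\infty$. Put*
$$F(n)=\sum_{j\ge1}|\varrho_{j+n}-\varrho_j|\,h_{j+n}.$$
*Then $\liminf_{n\to\infty}F(n)=0$.*

**Proof:** We may assume that some $\sigma_j>0$, so that every $\Lambda_n>0$. Suppose that $F(n)\ge\varepsilon>0$ for all $n\ge2^{k_0}$. The triangle inequality gives
$$F(n)\le\sum_{l\ge1}\sigma_l\sum_{\max\{l,n\}<i\le l+n}h_i. \tag{3}$$
Define
$$H_k^2=\sum_{2^k<i<2^{k+2}}h_i^2,\qquad V_k=\sum_{2^k\le l<2^{k+1}}\sigma_l,\qquad \tau_k=\sum_{m\ge k}V_m .$$
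Then $\sum H_k^2<\infty$ and $\Lambda_{2^k}\ge2^k\tau_k$.

Let $N=2^k$ with $k\ge k_0$, and average (3) over $N\le n<2N$. For $l<N$ the inner sum is $h_{n+1}+\dots+h_{n+l}$, whose average is at most $lN^{-1/2}H_k$ by the Cauchy–Schwarz inequality. For $2^m\le l<2^{m+1}$ with $m\ge k$, the inner sum is at most $\sqrt{2N}H_m$. Hence
$$\varepsilon\le N^{-1/2}\Lambda_NH_k+\sqrt{2N}\sum_{m\ge k}V_mH_m. \tag{4}$$

If the first term in (4) is at least $\varepsilon/2$, then $2^k\Lambda_{2^k}^{-2}\le4\varepsilon^{-2}H_k^2$. These terms have a finite sum.

For each remaining $k$, the second term is at least $\varepsilon/2$. Then $\tau_k>0$, and the Cauchy–Schwarz inequality gives
$$2^k\Lambda_{2^k}^{-2}\le2^{-k}\tau_k^{-2}\le8\varepsilon^{-2}\tau_k^{-1}\sum_{m\ge k}V_mH_m^2. \tag{5}$$
Group these $k$ by the integer $q$ with $2^{-q-1}<\tau_k\le2^{-q}$, and let $k_q$ be the least member of a nonempty group. By (5), the sum of $2^{-k}\tau_k^{-2}$ over that group is at most
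$$8\cdot2^{-k_q}\tau_{k_q}^{-2}\le128\,\varepsilon^{-2}\,2^q\sum_{m\ge k_q}V_mH_m^2 .$$
If $m\ge k_q$, then $V_m\le2^{-q}$. So, for fixed $m$, the sum of $2^qV_m$ over the relevant $q$ is at most $2$. All groups together therefore contribute at most $256\,\varepsilon^{-2}\sum H_m^2$.

Thus $\sum_k2^k\Lambda_{2^k}^{-2}<\infty$. Since $\Lambda_n$ is nondecreasing, this contradicts (V). ■

**Lemma 2.5:** *Let $\{s_j\}$ be summable and regularly varying.*

(a) *If $\sum j^{-4}s_j^{-2}=\infty$, then all weights with $\sigma_j=O(s_j)$ satisfy (V).*

(b) *If $\sum j^{-4}s_j^{-2}<\infty$, there are positive numbers $\sigma_j=o(s_j)$ such that*
$$\sigma_{j+1}/\sigma_j=1+O(1/j)\qquad\text{and}\qquad\sum_jj^{-4}\sigma_j^{-2}<\infty. \tag{6}$$

**Proof:** Let $-p$ be the index.

(a) Divergence of the series forces $p\ge3/2$. If $p>3/2$, then $\sigma_j=O(j^{-3/2})$, so $\Lambda_n=O(\sqrt n)$. If $p=3/2$, Karamata's theorem [7] gives $\sum_{j\le n}js_j\sim2n^2s_n$ and $\sum_{j>n}s_j\sim2ns_n$, so $\Lambda_n=O(n^2s_n)$. In both cases (V) follows.

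(b) After dropping the convergent factor in the definition of regular variation, we may assume that $s_{j+1}/s_j=1+O(1/j)$. Put $d_j=j^{-4}s_j^{-2}$ and $t_j=\sum_{i\ge j}d_i$. The terms $d_i$ with $j\le i\le2j$ are comparable to $d_j$, so $t_j\ge jd_j/C$ and $t_{j+1}/t_j=1+O(1/j)$. Take $\sigma_j=t_j^{1/4}s_j$. Then
$$j^{-4}\sigma_j^{-2}=d_j/\sqrt{t_j}\le2\big(\sqrt{t_j}-\sqrt{t_{j+1}}\big),$$
which is summable. ■

**Lemma 2.6:** *Let $T_j,T_j'$ be linear nonexpansive operators on $\mathcal H$, and suppose that all orbits of $\{T_j'\}$ converge strongly. Let $\{x_j\}$ be an orbit of $\{T_j\}$. For $n>m$ and a unit vector $z$, put $z_n=z$ and $z_j=T_j'^*z_{j+1}$ for $m\le j<n$. If*
$$\lim_{m\to\infty}\ \sup_{n,z}\ \Big|\sum_{j=m}^{n-1}\langle(T_j-T_j')x_j,z_{j+1}\rangle\Big|=0, \tag{7}$$
*then $\{x_j\}$ converges strongly.*

**Proof:** The sum telescopes to $\langle x_n-T_{n-1}'\cdots T_m'x_m,z\rangle$. So the tail of $\{x_n\}$ is uniformly and arbitrarily close to a convergent sequence, and $\{x_n\}$ is Cauchy. ■

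## 3. Main results

**Algorithm 1.** Let $S,R:E\to E$ be nonexpansive and let $\Theta:E\to E$ be a contraction.

*Initialization:* Choose $\mu_0,\mu_1\in E$.

*Iterative step:* For $j\ge1$, compute $\mu_{j+1}$ by (2), where $\varsigma_j,\theta_j\in[0,1)$ and $0<a\le\varrho_j\le b<1$.

**Theorem 3.1:** *Let $(S,R)$ be an odd pair, and let the weights $\varrho_j\in[a,b]$ satisfy (V). Then every orbit of (1) converges strongly to a point of $\Gamma$. So does the sequence produced by Algorithm 1, provided that*
$$\sum_j\varsigma_j<\infty\qquad\text{and}\qquad\sum_j\theta_j\|\mu_j-\mu_{j-1}\|<\infty. \tag{8}$$

**Proof:** Translate so that $\mu^*=0$. Let $\{x_j\}$ be an orbit, and put $h_j=\|Sx_j-Rx_j\|$, with $h_j=0$ before the orbit starts. By Lemma 2.3, $\|x_j\|$ decreases to a limit $\ell$, $\sum h_j^2<\infty$, and $x_{j+1}-x_j\to0$.

As in [1], we follow the sums $x_j+x_{j+n}$. Since $T_j$ is odd,
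$$x_{j+1}+x_{j+n+1}=T_jx_j-T_j(-x_{j+n})+(\varrho_{j+n}-\varrho_j)(Sx_{j+n}-Rx_{j+n}).$$
Therefore
$$\|x_{j+1}+x_{j+n+1}\|\le\|x_j+x_{j+n}\|+|\varrho_{j+n}-\varrho_j|\,h_{j+n}.$$
For fixed $n$ we have $\|x_j+x_{j+n}\|\to2\ell$. Summing over $j\ge m$ gives
$$2\ell\le\|x_m+x_{m+n}\|+F(n).$$

By Lemma 2.4 there are $n_k\to\infty$ with $F(n_k)\to0$. For each fixed $m$ we have $x_{m+n_k}-x_{n_k}\to0$, so $\liminf_k\|x_m+x_{n_k}\|\ge2\ell$. The parallelogram law now gives
$$\limsup_{k\to\infty}\|x_m-x_{n_k}\|^2\le2(\|x_m\|^2-\ell^2).$$
The right side tends to $0$ as $m\to\infty$, so $\{x_m\}$ is Cauchy. Its limit lies in $\Gamma$ by Lemma 2.3.

We pass to Algorithm 1 by the usual argument for summable errors (compare [8]). From (2),
$$\|\mu_{j+1}\|\le\|\mu_j\|+\theta_j\|\mu_j-\mu_{j-1}\|+\varsigma_j\|\Theta(0)\|,$$
so $\{\mu_j\}$ and $\{\nu_j\}$ are bounded. Moreover,
$$\delta_j:=\|\mu_{j+1}-T_j\mu_j\|\le\theta_j\|\mu_j-\mu_{j-1}\|+\varsigma_j\|\Theta(\nu_j)-\nu_j\|$$
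is summable. The orbit that starts from $\mu_m$ at time $m$ stays within $\sum_{j\ge m}\delta_j$ of $\{\mu_j\}$ and converges to a point of $\Gamma$. Hence $\{\mu_j\}$ is Cauchy, and its limit lies in the closed set $\Gamma$. ■

The next proof first prescribes an approximate orbit and then builds operators to fit it, an approach that goes back to [9]. The difficulty here is to make both operators linear.

**Theorem 3.2:** *Let the weights $\varrho_j\in[a,b]$ be eventually strictly monotone, with increments satisfying (6). Then there are linear $2$-ISM operators $A,B$ on a separable Hilbert space $\mathcal H$ with the following property. Put $E=\mathcal H$, $S=I-A$, $R=I-B$, $\Theta=0$ and $\theta_j=0$. For every summable sequence $\varsigma_j\in[0,1)$, Algorithm 1 fails to converge strongly for an open dense set of initial points $\mu_1$. The operators $S,R$ are invertible and firmly nonexpansive.*

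**Proof:** The construction of $A,B$ is symmetric under exchanging them and replacing $\varrho_j$ by $1-\varrho_j$. We may therefore assume that $\varrho_j$ decreases strictly for $j\ge j_0$. In Steps 1–4 all indices are at least $j_0$.

*Step 1: interpolation of the weights.* Let $\sigma(t)$ be linear between consecutive integers, with $\sigma(j)=\sigma_j$ for $j\ge j_0$, and let $\sigma(t)=\sigma_{j_0}$ for $0<t\le j_0$. By (6), there is $L>0$ with $|t\sigma'(t)|\le L\sigma(t)$ almost everywhere. Define
$$\rho(t)=\lim_j\varrho_j+\int_t^\infty\sigma(s)\,ds,\qquad \bar\sigma(t,t')=\int_0^1\sigma\big((1-\xi)t+\xi t'\big)\,d\xi .$$
The function $\bar\sigma$ is positive and symmetric, and
$$\rho(j)=\varrho_j-\tfrac12\sigma_j,\qquad \rho(i)-\rho(j)=(j-i)\,\bar\sigma(i,j). \tag{9}$$

*Step 2: a sequence of unit vectors.* Put $\lambda=L+2$ and
$$\chi(u)=(1+\lambda|u|)e^{-\lambda|u|}.$$
Then $\chi'(u)=-\lambda^2ue^{-\lambda|u|}$ and $\hat\chi(\xi)=4\lambda^3(\lambda^2+\xi^2)^{-2}$. Let $\mathcal H$ be the real Sobolev space $H^2(\mathbb R)$ with the equivalent, translation-invariant inner product
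$$\langle f,g\rangle=\frac1{2\pi}\int_{\mathbb R}\frac{\hat f(\xi)\overline{\hat g(\xi)}}{\hat\chi(\xi)}\,d\xi .$$
Both $\chi$ and $\chi'$ belong to $\mathcal H$, and Fourier inversion gives $\langle f,\chi(\cdot-s)\rangle=f(s)$. Define
$$\phi_j=\chi(\cdot-\log j),\qquad v_j=j^{-1}\chi'(\cdot-\log j).$$
Then
$$\|\phi_j\|=1,\qquad \|v_j\|\le C/j,\qquad \langle\phi_i,\phi_j\rangle=\chi(\log(j/i))\to0\quad(j\to\infty). \tag{10}$$
For $\eta>0$ we have
$$\|\chi(\cdot-\eta)-\chi+\eta\chi'\|^2\le C\int_{\mathbb R}|e^{-\mathrm i\eta\xi}-1+\mathrm i\eta\xi|^2\,\xi^{-4}\,d\xi=C\eta^3 .$$
Taking $\eta=\log(1+1/j)=1/j+O(j^{-2})$, we obtain
$$\|\phi_{j+1}-\phi_j+v_j\|\le Cj^{-3/2}. \tag{11}$$

*Step 3: a second sequence.* Define
$$w_j(s)=\frac{\chi'(s-\log j)}{j\,e^s\,\bar\sigma(j,e^s)} .$$
We claim that $w_j\in\mathcal H$ and
$$\|w_j\|\le Cj^{-2}\sigma_j^{-1}. \tag{12}$$

Fix $j$ and put $M(u)=\bar\sigma(j,je^u)$. The function $s\mapsto\log\sigma(e^s)$ is $L$-Lipschitz, and $u\mapsto\log(1-\xi+\xi e^u)$ is $1$-Lipschitz for each $\xi\in[0,1]$. Hence $\log M$ is $L$-Lipschitz. Since $M(0)=\sigma_j$,
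$$M(u)\ge\sigma_je^{-L|u|},\qquad |M'|\le LM. \tag{13}$$
Differentiate the identity $(e^u-1)M(u)=j^{-1}\int_j^{je^u}\sigma$. For $u\ne0$ we get
$$(1-e^{-u})M'=\sigma(je^u)-M,$$
so $M'$ is locally Lipschitz away from $0$. Almost everywhere,
$$(1-e^{-u})M''=je^u\sigma'(je^u)-(1+e^{-u})M'.$$
The first identity gives $\sigma(je^u)\le(1+L|1-e^{-u}|)M$. The second then gives
$$|M''|\le\big(L^2+2L\coth(|u|/2)\big)M\le C(1+|u|^{-1})M. \tag{14}$$

Now $w_j(u+\log j)=j^{-2}\psi(u)$, where $\psi(u)=\chi'(u)e^{-u}/M(u)$. Since $\chi'(0)=0$, the function $\psi$ is continuously differentiable on $\mathbb R$. The factor $u$ in $\chi'(u)$ also cancels the singularity in (14). By (13), (14) and the choice $\lambda=L+2$,
$$|\psi|+|\psi'|+|\psi''|\le C\sigma_j^{-1}(1+|u|)e^{-|u|}$$
almost everywhere, with $C$ independent of $j$. This proves (12).

*Step 4: the operators.* The reproducing property gives
$$\langle w_i,\phi_j\rangle=\frac{\chi'(\log(j/i))}{ij\,\bar\sigma(i,j)}=-\langle w_j,\phi_i\rangle,$$
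because $\chi'$ is odd. Together with (9), it also gives
$$\langle v_i,\phi_j\rangle+\langle v_j,\phi_i\rangle=\Big(\frac1i-\frac1j\Big)\chi'(\log(j/i))=(\rho(i)-\rho(j))\langle w_i,\phi_j\rangle .$$
Put
$$f_j=v_j+(1-\rho(j))w_j,\qquad g_j=v_j-\rho(j)w_j .$$
The last two identities show that, for all $i,j$,
$$\langle f_i,\phi_j\rangle+\langle f_j,\phi_i\rangle=0,\qquad \langle g_i,\phi_j\rangle+\langle g_j,\phi_i\rangle=0. \tag{15}$$
By (6), (10) and (12), the numbers $\eta_j^2:=2\|f_j\|^2+2\|g_j\|^2$ are summable. By (9),
$$\varrho_jf_j+(1-\varrho_j)g_j=v_j+\tfrac12\sigma_jw_j .$$
So (11) and (12) yield
$$\phi_{j+1}=\phi_j-\varrho_jf_j-(1-\varrho_j)g_j+r_j,\qquad\sum_j\|r_j\|<\infty. \tag{16}$$

We now apply Minty's transformation [11]. By (15), the families $\{\phi_j+2f_j\}$ and $\{\phi_j-2f_j\}$ have the same Gram matrix. Hence $\phi_j+2f_j\mapsto\phi_j-2f_j$ extends to a linear isometry on the closed span of the first family. Extend it by zero on the orthogonal complement, and call the result $U$. Set $A=(I-U)/4$. Since $\|U\|\le1$,
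$$\langle Ax,x\rangle\ge2\|Ax\|^2,\qquad\|A\|\le\tfrac12,\qquad A(\phi_j+2f_j)=f_j .$$
Define $B$ in the same way from $\{g_j\}$. Then $S=I-A$ and $R=I-B$ are invertible and firmly nonexpansive.

Let $y\in\mathcal H$, and put $e=y-\phi_j$ and $d=Ay-f_j=A(e-2f_j)$. Then $\langle d,e-2f_j\rangle\ge2\|d\|^2$, so
$$\|Sy-(\phi_j-f_j)\|^2=\|e-d\|^2\le\|e\|^2-4\langle d,f_j\rangle-3\|d\|^2\le\|e\|^2+2\|f_j\|^2. \tag{17}$$
The same estimate holds for $R$ and $g_j$.

*Step 5: the iterates follow $\{\phi_j\}$.* Algorithm 1 reads $\mu_{j+1}=G_j\mu_j$, where
$$G_j=\varrho_jS+(1-\varrho_j)(1-\varsigma_j)R .$$
We have $\|G_j\|\le1$ and $\|G_j-T_j\|\le\varsigma_j$. Also $\langle G_jx,x\rangle\ge\frac a2\|x\|^2$, so $G_j$ is invertible.

Choose $m\ge j_0$ so large that
$$\Big(\sum_{j\ge m}\eta_j^2\Big)^{1/2}+\sum_{j\ge m}(\|r_j\|+\varsigma_j)\le\tfrac12,$$
and choose $\mu_1$ so that $\mu_m=\phi_m$. Then $\|\mu_j\|\le1$ for $j\ge m$. By (16) and (17), the errors $e_j=\mu_j-\phi_j$ satisfy
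$$\|e_{j+1}\|\le(\|e_j\|^2+\eta_j^2)^{1/2}+\|r_j\|+\varsigma_j .$$
Induction gives
$$\|e_n\|\le\Big(\sum_{m\le j<n}\eta_j^2\Big)^{1/2}+\sum_{m\le j<n}(\|r_j\|+\varsigma_j)\le\tfrac12 .$$
By (10), $\liminf_j\|\mu_i-\mu_j\|\ge\sqrt2-1$ for every $i\ge m$. So $\{\mu_j\}$ is not Cauchy.

The maps $\mu_1\mapsto\mu_j$ are linear and nonexpansive. The initial points that give strong convergence therefore form a closed subspace. We have shown that it is proper, so its complement is open and dense. ■

We can now answer Question 1.1.

**Theorem 3.3:** *Let $\{\varsigma_j\}\subset(0,1)$ be summable and regularly varying. The following are equivalent.*

(i) $\displaystyle\sum_{j=1}^\infty\frac1{j^4\varsigma_j^2}=\infty$.

(ii) *In every Hilbert space, for every odd pair, every contraction $\Theta$ and all initial points, Algorithm 1 converges strongly to a point of $\Gamma$ whenever (C2) and (C3) hold.*

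(iii) *Statement (ii) holds in the special case of linear firmly nonexpansive $S,R$, decreasing weights, $\Theta=0$ and $\theta_j=0$.*

**Proof:** Assume (i). Condition (C2) and Lemma 2.5(a) give (V), and (C3) gives (8). So (ii) follows from Theorem 3.1. Clearly (ii) implies (iii).

If (i) fails, take $\{\sigma_j\}$ from Lemma 2.5(b), applied to $s_j=\varsigma_j$. Multiply it by a constant so that $\sum\sigma_j=1/4$. The weights $\varrho_j=\frac12+\sum_{i\ge j}\sigma_i$ decrease and satisfy (C2). Theorem 3.2 shows that (iii) fails. ■

**Corollary 3.4:** *Let $\varsigma_j=(j+1)^{-p}$ with $p>0$. Statement (ii) of Theorem 3.3 holds if and only if $p\le1$ or $p\ge3/2$.*

**Proof:** Use Lemma 2.1 for $p\le1$ and Theorem 3.3 for $p>1$. ■

The failure in Theorem 3.2 requires both operators to be far from self-adjoint. A monotone linear operator $B$ is *angle-bounded* (see [2]) if, for some $K$,
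$$|\langle Bx,y\rangle|\le K\langle Bx,x\rangle^{1/2}\langle By,y\rangle^{1/2}\qquad\text{for all }x,y.$$
Every positive self-adjoint operator has this property.

**Proposition 3.5:** *Let $S$ be linear and nonexpansive on $\mathcal H$, and let $R=I-B$ be linear and averaged, with $B$ angle-bounded. For arbitrary weights in $[a,b]$, Algorithm 1 converges strongly to a point of $\Gamma$ whenever (8) holds.*

**Proof:** By the last paragraph of the proof of Theorem 3.1, it suffices to treat an orbit $\{x_j\}$ of (1). Put $T=bS+(1-b)R$ and $T_j'=I-(\varrho_j/b)(I-T)$. Since $T$ is averaged, all orbits of $\{T_j'\}$ converge by Lemma 2.2. Moreover,
$$T_j-T_j'=-(1-\varrho_j/b)B.$$
The averagedness of $R$ gives
$$2\langle Bx,x\rangle=\|x\|^2-\|Rx\|^2+\|Bx\|^2\le(1+c^{-1})(\|x\|^2-\|Rx\|^2),$$
and the same holds with $R^*$ in place of $R$. Both $T_j$ and $T_j'$ are convex combinations of $I,S,R$ in which the coefficient of $R$ is bounded away from $0$. Telescoping, with $z_j$ as in Lemma 2.6, we obtain
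$$\sum_j\langle Bx_j,x_j\rangle<\infty,\qquad\sum_{j=m}^{n-1}\langle Bz_{j+1},z_{j+1}\rangle\le C.$$
Angle-boundedness and the Cauchy–Schwarz inequality give (7). The limit lies in $\Gamma$ by Lemma 2.3. ■

**Remark 3.6:** Theorem 3.1 contains the Hilbert space theorem of [1] for odd averaged mappings, which is the case $S=R$. Theorem 3.2 shows that the freedom in the parameters allowed by [3,5] is lost when the identity is replaced by a second linear operator. Only strong convergence is at stake. By Lemma 2.3, demiclosedness and Opial's lemma [4], the orbits of (1) always converge weakly for an odd pair, so the gap does not occur in finite dimensions. For summable $\varsigma_j$, the limit need not be the point of $\Gamma$ selected by $\Theta$ under (C1).

### 3.1. Common solutions of variational inequality problems

**Problem 3.7:** Let $A,B:E\to\mathcal H$ be $\alpha$-ISM and $\beta$-ISM, respectively. Find a point of $\Omega=\Omega_A\cap\Omega_B$.

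Let $P_E$ be the metric projection onto $E$. Take $\gamma_1\in(0,2\alpha)$ and $\gamma_2\in(0,2\beta)$, and run Algorithm 1 with $S=P_E(I-\gamma_1A)$ and $R=P_E(I-\gamma_2B)$.

**Theorem 3.8:** *Let $\{\varsigma_j\}\subset(0,1)$ be summable and regularly varying.*

(a) *Suppose that $\sum j^{-4}\varsigma_j^{-2}=\infty$, and that some $\mu^*\in\Omega$ satisfies*
$$A(2\mu^*-\mu)+A\mu=2A\mu^*,\qquad B(2\mu^*-\mu)+B\mu=2B\mu^*\qquad(\mu\in E).$$
*These identities hold automatically when $A$ and $B$ are affine. Under (C2) and (C3), the sequence $\{\mu_j\}$ converges strongly to a point of $\Omega$.*

(b) *Suppose that $\sum j^{-4}\varsigma_j^{-2}<\infty$. Then there is an instance of Problem 3.7 with $E=\mathcal H$, linear $A,B$, $\alpha=\beta=2$ and $\gamma_1=\gamma_2=1$ for which some run satisfying (C2) and (C3) does not converge strongly.*

**Proof:** The mappings $S,R$ are averaged, with $Fix(S)=\Omega_A$ and $Fix(R)=\Omega_B$ [4]. Since $P_E$ is affine, the identities in (a) make them odd about $\mu^*$. Hence (a) follows from Theorem 3.3. For (b), use Theorem 3.2 with the weights constructed in the proof of Theorem 3.3. ■

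## 4. Examples

**Example 4.1:** Let $\varsigma_j=\theta_j=0$, and let $\varrho_j\in[a,b]$ satisfy
$$\varrho_j=\tfrac12+j^{-r}(\log j)^s\qquad\text{for all large }j,$$
where $r>0$ and $s\in\mathbb R$. Then $\sigma_j\sim rj^{-r-1}(\log j)^s$ and $\sigma_{j+1}/\sigma_j=1+O(1/j)$. Lemma 2.5(a) and Theorems 3.1 and 3.2 give Table 1.

**Table 1.** Behaviour of $x_{j+1}=T_jx_j$ for the weights of Example 4.1.

| Parameters | Behaviour |
|---|---|
| $r>1/2$ | converges strongly for every odd pair |
| $r=1/2$, $s\le1/2$ | converges strongly for every odd pair |
| $r=1/2$, $s>1/2$ | fails to converge strongly for some linear pair |
| $r<1/2$ | fails to converge strongly for some linear pair |

One could instead treat $(\varrho_j-\frac12)(Sx_j-Rx_j)$ as a summable error and apply [1]. By Lemma 2.3, this works when $\sum(\varrho_j-\frac12)^2<\infty$. For $r=1/2$ that argument reaches only $s<-1/2$, whereas the true threshold is $s=1/2$.

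**Example 4.2:** Fix $\kappa\in(0,1)$. Put
$$N_n=\Big\lfloor\frac{3n+n^\kappa}6\Big\rfloor,\qquad\epsilon_n=N_n-N_{n-1}\in\{0,1\}.$$
Let $Q_n=S$ if $\epsilon_n=1$, and $Q_n=R$ otherwise. Over any three steps, $N_n$ increases by $1$ or $2$. So any three consecutive factors include both $S$ and $R$, and the order is quasi-periodic. We claim:

*The products $Q_n\cdots Q_1x$ converge strongly for all linear firmly nonexpansive $S,R$ and all $x$ if and only if $\kappa\le1/2$.*

Thus Sakai's theorem [16] on quasi-periodic products of orthogonal projections does not extend to two linear firmly nonexpansive operators.

To prove the claim, put $\varrho_j=\frac12+\frac\kappa6j^{\kappa-1}$. The partial sums of $\epsilon_j-\varrho_j$ are bounded. As in Example 4.1, the orbits of (1) always converge when $\kappa\le1/2$, and some orbit diverges for an invertible pair when $\kappa>1/2$. For an invertible pair, every orbit extends back to time $1$. It therefore suffices to show that, for a fixed pair, if all orbits converge for one of the two weight sequences, then all orbits converge for the other.

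Denote the two sequences, in either order, by $\{t_j\}$ and $\{t_j'\}$, and the corresponding mappings (1) by $T_j$ and $T_j'$. Assume that all orbits of $\{T_j'\}$ converge. Write $A=I-S$ and $B=I-R$, and let $\{x_j\}$ be an orbit of $\{T_j\}$. Firm nonexpansiveness gives
$$\|x_{j+1}-x_j\|^2\le d_j:=t_j\|Ax_j\|^2+(1-t_j)\|Bx_j\|^2\le\|x_j\|^2-\|x_{j+1}\|^2 .$$
Any three consecutive weights include one that is at least $1/3$ and one that is at most $2/3$. Since $\|A\|,\|B\|\le1$, it follows that
$$\|Ax_j\|^2+\|Bx_j\|^2\le C(d_j+d_{j+1}+d_{j+2}).$$
Hence
$$\delta_m^2:=\sum_{j\ge m}\big(\|Ax_j\|^2+\|Bx_j\|^2\big)\to0.$$
The same argument, applied to the vectors $z_j$ of Lemma 2.6, gives
$$\sum_{j=m}^n\big(\|A^*z_j\|^2+\|B^*z_j\|^2\big)\le C.$$

Put $u_j=\langle(S-R)x_j,z_{j+1}\rangle$. Then $|u_j|\le C\delta_m$, and
$$u_j-u_{j-1}=\langle(S-R)x_j,z_{j+1}-z_j\rangle+\langle x_j-x_{j-1},(S-R)^*z_j\rangle .$$
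By the Cauchy–Schwarz inequality, $\sum_{m<j<n}|u_j-u_{j-1}|\le C\delta_m$. The partial sums of $t_j-t_j'$ are bounded, so summation by parts gives
$$\Big|\sum_{j=m}^{n-1}(t_j-t_j')u_j\Big|\le C\delta_m .$$
This is (7), and Lemma 2.6 proves the claim.

## 5. Conclusion

For odd pairs and summable, regularly varying viscosity parameters, the method (2) is guaranteed to converge strongly under (C2) and (C3) exactly when $\sum j^{-4}\varsigma_j^{-2}=\infty$. For power sequences this leaves the gap $1<p<3/2$. In that range the viscosity is too weak to force strong convergence, while (C2) still lets the weights move enough to prevent it, even for two linear variational inequalities. The sufficient condition (V) needs no regularity of the weights. The converse does use regularity, and we have not obtained an exact criterion for arbitrary irregular sequences.
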